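# The Statistical Price of Front-door Adjustment with Limited Graph Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment and outcome are confounded, the causal effect can sometimes be recovered without the causal graph. If the children of the treatment are known, one can search for a set of variables that passes three conditional independence tests and use it in a front-door formula. The existing guarantee for this method assumes that independences are known exactly. We determine its cost in samples.

We allow an arbitrary causal model in which just two scalar parameters are random, and we do not assume faithfulness. After a search over $N$ candidate sets, the best length of a confidence interval with coverage $1-\alpha$ from $n$ samples is of order $\min\{1,(N/\alpha)^2/\sqrt n\}$. We give an algorithm that attains this length and a matching lower bound for all procedures. The sample size must therefore grow as $N^4$.

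We also study a linear Gaussian ensemble with $p$ possible mediators, in which all coefficients are random and a valid set always exists. There even point estimation takes $4^p$ samples, up to a polynomial factor, although the number is independent of $p$ when the graph is known.

## 1 Introduction

A hidden common cause of a treatment $t$ and an outcome $y$ rules out back-door adjustment. Front-door adjustment (Pearl, 1995) can still recover $\mathbb E[y\mid do(t=1)]$. For a suitable set $z$ of observed variables, this quantity equals

$$\Phi(P)=\sum_z P(z\mid t=1)\sum_{t'}\mathbb E_P[y\mid t',z]\,P(t'). \tag{1}$$

Whether $z$ is suitable is normally read from the causal graph. Shah, Shanmugam and Kocaoglu (2023) showed that much less knowledge can be enough. They assume that $y$ is a descendant of $t$, that the two are confounded, and that the set $b$ of children of $t$ is known. Under faithfulness, (1) is then correct for every $z=(c,m)$ such that

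$$b\perp y\mid t,z,\qquad c\perp t,\qquad m\perp t\mid b,c. \tag{2}$$

Our $c$ and $m$ are their $z^{(i)}$ and $z^{(o)}$. This criterion identifies effects that the Markov equivalence class does not. Their algorithm tests (2) on all subsets of the covariates, and they leave a scalable version as an open problem.

A finite sample can only show that (2) holds approximately. A candidate that nearly passes may be badly biased, and in a long list some candidates will nearly pass by accident. This leads to the following question: *How many samples does it take to learn a confounded causal effect when the front-door set must be found from the data?*

**Contributions.** Our first three theorems concern an arbitrary causal model in which $t$ and $b$ fall back to default values with two small random probabilities.

1. The bias of (1) is at most a random multiple of the distance to a distribution that satisfies (2) and two observable regularity conditions (Theorem 1). The tail bound on the multiple does not depend on the graph or the hidden variables. Faithfulness is not assumed, and the assumption of confounding is replaced by a check on the data.
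2. This gives finite-sample confidence intervals of length $O((N/\alpha)^2/\sqrt n)$ after a search over $N$ candidates (Theorem 2). No procedure improves the dependence on $N$, $\alpha$ or $n$, even at models that satisfy every hypothesis of Shah et al. (Theorem 3).
3. In a random linear ensemble with no tuned coefficients, every estimator needs order $4^p$ samples, and this is sharp up to a polynomial factor (Theorem 4). So in general no sample-based replacement for the exhaustive search can run in polynomial time.

### 1.1 Related Work

**Front-door adjustment with and without the graph:** Given the graph, front-door sets can be found efficiently (Jeong et al., 2022), and Pearl's conditions can be weakened (Wu and Robeva, 2026). Without the graph, Entner et al. (2013) test for back-door sets, Jaber et al. (2019) identify effects from an equivalence class, and Bhattacharya and Nabi (2022) test the front-door model through Verma constraints. The work closest to ours is Shah et al. (2023). These graph-free identification results concern exact constraints and rely on a form of faithfulness.

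**Finite samples and faithfulness:** Faithfulness alone does not give uniformly consistent inference (Robins et al., 2003), and undetected weak dependences can cause large errors (Cornia and Mooij, 2014). The usual remedy, strong faithfulness, requires each dependence to exceed a margin (Zhang and Spirtes, 2003). With a fixed margin, $N$ tests cost order $\log N$ samples. Uhler et al. (2013) show that this assumption often fails. Their result concerns a sufficient condition, whereas our lower bounds hold for every procedure.

Silva and Evans (2016) and Bucur et al. (2017) relax faithfulness through bounds and priors, and Mazaheri et al. (2026) do so with experiments. Chang et al. (2024) build asymptotic confidence intervals after causal discovery under faithfulness. Zhao (2026) studies how weak edges affect the length of honest intervals. We know of no earlier sharp rate in the number of candidate sets under hidden confounding.

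**Ideas that we borrow:** Perturbing a worst-case instance at random is smoothed analysis (Spielman and Teng, 2004). Our perturbation is Selten's (1975) trembling hand, and the view that meaningful independences survive perturbation is Pearl's (2009) notion of stability. Theorem 1 builds on Yule's (1903) observation that mixing two independence tables creates dependence unless they share a margin. Theorem 4 uses the near-uniformity of dense random subset sums, as in Impagliazzo and Naor (1996).

## 2 Preliminaries and Problem Formulation

**Notations.** We write $\|P-P'\|_1$ for the $\ell_1$ distance between distributions. A *sign* is a $\pm1$-valued variable.

**Semi-Markovian model and effect estimation.** A model consists of a directed acyclic graph whose hidden variables are independent roots, together with a conditional distribution for each observed variable given its parents. An intervention deletes the factors of the variables that it sets. The hidden variables may have any number and any range.

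Outside Section 4, $t$ and $y$ take values in $\{0,1\}$. An outcome in $[0,1]$ reduces to this case by randomized rounding. Our target is

$$\theta=\mathbb E[y\mid do(t=1)],$$

and the other treatment arm is symmetric. A *candidate* is a pair $z=(c,m)$ of finite-valued functions of the observed variables other than $t$, $b$ and $y$. Subsets of discrete covariates are the main example.

### 2.1 Side information and random trembles

**Assumption 1.** The set $b$ of all children of $t$ is known and observed. It takes finitely many values, and at least two.

Fix $\sigma\in(0,1/4]$ and a value $b^*$ of $b$.

**Assumption 2.** The model arises from an arbitrary *base model* as follows. A pair $\pi=(\pi_1,\pi_2)$ is drawn once from a density on $[\sigma,1/2]^2$ bounded by $\sigma^{-2}$. For each unit, $t$ is set to $1$ with probability $\pi_1$ and, independently, $b$ is set to $b^*$ with probability $\pi_2$. Otherwise they follow their base mechanisms.

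For example, $\pi$ may be uniform on $[\sigma,2\sigma]^2$. We call these replacements *trembles*. The analyst knows $\sigma$, but not $\pi$, $b^*$, or which units trembled. The target $\theta$ is the effect in the resulting model.

Trembles need not be a physical event. Any mechanism that gives $t=1$ probability at least $\pi_1$, whatever the values of its parents, can be written in this form. The substance of Assumption 2 is that two numbers are not tuned to the rest of the model. Everything else may be adversarial, deterministic or unfaithful.

**Definition 1 (Honesty).** Fix the density of $\pi$. An interval $I$ computed from $n$ independent samples is *honest at level $\alpha$* if $\Pr(\theta\in I)\ge1-\alpha$ for every base model satisfying Assumption 1. The probability is over $\pi$ and the sample.

Honesty is required even when no candidate is valid. In that case the interval may be all of $[0,1]$.

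### 2.2 Conditions that can be checked from data

**Definition 2 (Admissibility).** Let $\eta,\kappa\in(0,1]$. Let $P'$ be a distribution of $(t,b,z,y)$, and put $f_t(z)=\mathbb E_{P'}[y\mid t,z]$. We call $P'$ *$(\eta,\kappa)$-admissible* if it satisfies (2) and, almost surely,

$$P'(t,b\mid z)\ge\eta\ \text{ for all }t,b,\qquad \mathbb E_{P'}\big[\,|f_1(z)-f_0(z)|\;\big|\;c\,\big]\ge\kappa. \tag{3}$$

The first condition in (3) is overlap. The second is the observable trace of confounding: $t$ still predicts $y$ after conditioning on $z$. We take $\eta$ small enough that admissible distributions exist. They form a compact set.

## 3 Front-door Adjustment from Finite Samples

We first bound the bias of one candidate. We then turn the bound into an algorithm and show that the algorithm has the best possible rate.

### 3.1 From approximate independence to small bias

**Theorem 1 (Stable front-door adjustment).** Suppose Assumptions 1 and 2 hold. Fix a candidate $z$, and let $P$ be the distribution of $(t,b,z,y)$. There is a function $W\ge0$ of $\pi$ with

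$$\Pr(W>\lambda)\le\lambda^{-1/2}\quad\text{for all }\lambda>0$$

such that, almost surely, for all $\eta,\kappa$ and every $(\eta,\kappa)$-admissible $P'$,

$$|\theta-\Phi(P')|\le C\,W\,\|P-P'\|_1 .$$

Here $C=(\eta\kappa\sigma)^{-A}$ for a computable absolute constant $A$.

The proof is in Appendix A. The violations of (2) are polynomials of low degree in the tremble probabilities. If they are small at a random point, they are probably small everywhere. This includes the points where a tremble probability equals one, and those points are experiments on $t$ and $b$. So (2) nearly holds in experiments that were never run, and this forces (1) to be nearly correct.

Taking $P'=P$ gives a version of Theorem 2 of Shah et al. (2023) without faithfulness.

**Corollary 1.** Under Assumptions 1 and 2, the following holds almost surely for any fixed countable list of candidates. Every candidate whose distribution is admissible for some $\eta,\kappa>0$ satisfies $\theta=\Phi(P)$.

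**Remark 1.** None of the following four ingredients can be dropped.

- *Randomness of $\pi_1$.* If $\pi_1$ is fixed, the two models of Appendix C can have the same admissible distribution and different effects. It suffices to put the observed parameter $\psi$ on the grid.
- *The tremble of $b$.* Let $\pi_2=0$, let $t$ be a fair coin in the base model, and let $e_0,e_1$ be independent hidden fair signs. Put $b=e_t$ and $\Pr(y=1\mid b,e_1)=1/2+be_1/4$. The empty candidate is admissible, but $\Phi=P(y=1)<3/4=\theta$.
- *The check for confounding.* The graph $t\to b\to m\to y$ with $t\leftrightarrow b$ satisfies (2). There $\Phi=P(y=1\mid t=1)$, which in general differs from $\theta$.
- *The complete list of children.* Suppose $b$ is a noisy copy of $t$, and $y$ is an unlisted child with no other parent and $\Pr(y=1\mid t)=1/2+t/4$. Again the empty candidate is admissible and $\Phi<\theta$.

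### 3.2 Algorithm for interval estimation

Let $z_1,\dots,z_N$ be a fixed list of candidates. Let $K$ bound the number of values of each $(t,b,z_j,y)$.

> **Algorithm 1: Honest front-door search.**
>
> **Input:** $n$ samples, the candidates, and $\alpha,\sigma,\eta,\kappa$.
>
> 1. For each $j$, compute the empirical distribution $\hat P_j$ of $(t,b,z_j,y)$ and an $(\eta,\kappa)$-admissible $P_j'$ nearest to it in $\ell_1$.
> 2. Set $R_j=8C\,(N/\alpha)^2\big(\|\hat P_j-P_j'\|_1+\sqrt{K/n}\big)$.
>
> **Output:** $[\Phi(P_j')-R_j,\ \Phi(P_j')+R_j]\cap[0,1]$ for the $j$ with the smallest $R_j$.

**Theorem 2 (Honest inference after search).** Under Assumptions 1 and 2, Algorithm 1 is honest at level $\alpha$ for every $n$. Let $d$ be the smallest $\ell_1$ distance from the true distribution of a candidate to an $(\eta,\kappa)$-admissible one. Given $\pi$, the expected length of the interval is at most

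$$16\,C\,(N/\alpha)^2\big(d+2\sqrt{K/n}\big).$$

The proof is in Appendix B. When some candidate is admissible, $d=0$ and the interval shrinks at the parametric rate. A poor choice of $\eta$ or $\kappa$ affects only the length, and never the coverage.

### 3.3 Relation to all other procedures

A Bonferroni correction for sampling error would suggest a factor $\sqrt{\log(N/\alpha)}$. The much larger factor $(N/\alpha)^2$ is in fact necessary.

**Theorem 3 (The price of search).** Let $N=M^s$ with integers $M\ge2$ and $s\ge1$, and let $\alpha\le1/20$. Consider a ternary $b$, a binary $m$, and $s$ groups of $M$ binary covariates. The $N$ candidates are the pairs $(c,m)$ in which $c$ contains one covariate from each group. Fix any density of $\pi$ allowed by Assumption 2.

For every $n$ and every interval $I$ that is honest at level $\alpha$, there is a base model with the following properties.

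1. Almost surely, the resulting model is faithful, $y$ is a descendant of $t$, the two share a hidden parent, and $b$ is the only child of $t$.
2. One candidate satisfies (2) as d-separations and is $(1/200,\,3^{-s}/100)$-admissible.
3. With probability at least $1/2$,

$$\operatorname{length}(I)\ge10^{-4}\min\Big\{1,\frac{(N/\alpha)^2}{\sqrt n}\Big\}.$$

The proof is in Appendix C. It builds a model in which candidate $j$ has bias of order $\Delta$ but violates (2) only by order $\Delta(\psi-\xi_j)^2$. Here $\psi$ moves with $\pi_1$, and the $\xi_j$ form a grid of spacing about $\alpha/N$. With probability exceeding $\alpha$, some biased candidate then passes to within order $\Delta(\alpha/N)^2$.

For fixed $s$ and $\sigma$, Theorems 2 and 3 match up to a constant. Certifying the effect to a small accuracy $\Delta$ takes

$$n=\Theta\Big(\frac{N^4}{\alpha^4\Delta^2}\Big)$$

samples. In particular, choosing $c$ among the subsets of size $s$ of $p$ binary covariates multiplies the sample size by $\Theta(p^{4s})$.

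## 4 Evaluation on a Class of Random Graphs

Theorem 3 concerns confidence intervals, and its base models are carefully tuned. We now show that the search also has a large price for point estimation when all coefficients are random and a valid set is guaranteed to exist. This section does not use Assumption 2.

**Creation of random models.** The observed variables are $t,b,c,x_1,\dots,x_p,y$. Draw $H\in\{0,1\}$ and $J\subseteq\{1,\dots,p\}$ uniformly. The graph has the following edges:

- $t\to b$, $t\leftrightarrow y$, and $b\to x_i$ for every $i$;
- $x_i\to y$ if $i\in J$, and $x_i\leftrightarrow y$ otherwise;
- $b\leftarrow c\to y$ if $H=1$, and $b\leftrightarrow c\leftrightarrow y$ if $H=0$.

**Data generation.** Independently draw $\lambda,a,g,k,\rho_1,\dots,\rho_p$ from $\mathrm{Unif}[1,2]$ and $w_1,\dots,w_p$ from $\mathcal N(0,4/p)$. Put

$$s_J=\sum_{i\in J}\rho_iw_i,\qquad \delta=\frac{ga}{1+a^2},\qquad \beta=s_J-(1-H)\delta .$$

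With independent standard normal noises $e$, let

$$\begin{gathered}t=e_t,\qquad c=e_c,\qquad b=\lambda t+ac+e_b,\qquad x_i=\rho_ib+e_i,\\ y=\beta b+gc+kt+\sum_i w_ie_i+e_y .\end{gathered}\tag{4}$$

Appendix D writes (4) as a linear structural model on the graph above. In that model the effect of a unit change in $t$ on $y$ is $\tau=\lambda s_J$. Almost surely, the model is faithful and meets the three assumptions of Shah et al. It satisfies (2) with $m=x_J$, where the variable $c$ is included exactly when $H=1$.

**Theorem 4 (An exponential threshold).** Let $p\to\infty$. Probabilities are over the model and the $n$ samples.

1. If the graph is known, $\tau$ can be estimated with error $O_P(n^{-1/2})$, uniformly in $p$.
2. If the graph is unknown and $n=o(4^p)$, every estimator satisfies $\Pr(|\hat\tau-\tau|>1/6)\ge0.3$ for all large $p$.
3. If the graph is unknown and $n/(p^34^p)\to\infty$, an exhaustive search estimates $\tau$ consistently.

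The proof is in Appendix D. To decide whether to adjust for $c$, one must decide which of $\beta$ and $\beta+\delta$ is a subset sum of the numbers $\rho_iw_i$. There are $2^p$ such sums, so at any resolution much coarser than $2^{-p}$ both appear to be.

## 5 Conclusion and Discussion

Front-door adjustment with limited graph knowledge remains valid without faithfulness when two parameters are generic, and it supports honest inference at the parametric rate. The expensive part is the search. Certification costs a factor $N^4$ in samples, and exhaustive search can need exponentially many samples even for typical linear models. The lower bounds allow unlimited computation, so they apply to continuous relaxations as well. A scalable method must rely on further restrictions, such as a short list of candidates supplied by an expert.

Our results have limits. The constant $C$ is conservative, and we do not claim sharp dependence on $K$, $\eta$, $\kappa$ or $\sigma$. The exponent $4$ belongs to Assumption 2, in which the children tremble together. Other kinds of randomness may give other exponents: in Section 4, point estimation over $N=2^{p+1}$ graphs costs about $N^2$ samples. Finding the exponent for other perturbation models, and treating continuous mediators nonparametrically, remain open.

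# Appendix

## A Stable front-door adjustment

We prove Theorem 1. For $\omega\in[0,1]^2$, let $P_\omega$ be the distribution of $(t,b,z,y)$ with tremble probabilities $\omega$. Then

$$P_\omega=(1-\omega_1)(1-\omega_2)P_{(0,0)}+\omega_1(1-\omega_2)P_{(1,0)}+(1-\omega_1)\omega_2P_{(0,1)}+\omega_1\omega_2P_{(1,1)} .$$

The four corners are the base model under no intervention, under $do(t=1)$, under $do(b=b^*)$, and under both. Put

$$P=P_\pi,\qquad Q=P_{(1,\pi_2)},\qquad R=P_{(\pi_1,1)},\qquad S=P_{(1,1)},$$

so that $\theta=Q(y=1)$. Fix a value $b^\circ\ne b^*$, and write $\omega'=(\omega_1,0)$ and $\omega''=(0,\omega_2)$. We use four facts.

- **(a)** $P_\omega\le\sigma^{-2}P$ for all $\omega$, because each corner has weight at least $\sigma^2$ in $P$.
- **(b)** $Q\ge P$ on $\{t=1\}$ and $R\ge P$ on $\{b=b^*\}$, because an intervention deletes factors that are at most one.
- **(c)** $R$ and $P$ give the same law to $t$, and $R$ and $S$ give the same law to $(z,y)$. This follows from Assumption 1 and is its only causal use.
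- **(d)** $P_\omega=(1-\omega_2)P_{\omega'}$ on $\{b=b^\circ\}$, and $P_\omega=(1-\omega_1)P_{\omega''}$ on $\{t=0\}$.

### A.1 Three polynomials

Define arrays by

$$\begin{aligned}
F_1(\omega)[t,b,z]&=P_{\omega'}(t,b^\circ,z,y{=}1)\,P_\omega(t,b,z)-P_{\omega'}(t,b^\circ,z)\,P_\omega(t,b,z,y{=}1),\\
F_2(\omega)[c]&=P_\omega(t{=}1,c)\,P_{\omega''}(t{=}0)-P_\omega(t{=}1)\,P_{\omega''}(t{=}0,c),\\
F_3(\omega)[b,z]&=P_\omega(t{=}1,b,z)\,P_{\omega''}(t{=}0,b,c)-P_\omega(t{=}1,b,c)\,P_{\omega''}(t{=}0,b,z).
\end{aligned}$$

By (d), these are minors expressing (2), each divided by $1-\omega_2$ or $1-\omega_1$. Each has degree at most two in one coordinate of $\omega$ and at most one in the other.

Let $\nu=P_{(1/2,1/2)}$, so that $P/4\le\nu\le\sigma^{-2}P$. Ignore values of $z$ with $\nu(z)=0$, which are null under every $P_\omega$. We use the following norms, which do not depend on $\pi$:

$$\|F_1\|=\sum_{t,b,z}\frac{|F_1|}{\nu(z)},\qquad\|F_2\|=\sum_c|F_2|,\qquad\|F_3\|=\sum_{b,z}\frac{|F_3|}{\nu(c)} .$$

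**Lemma 1.** Let $F(u,v)$ be a polynomial with values in a normed space, of degree at most two in $u$ and at most one in $v$. Let $B=\max_{[0,1]^2}\|F\|>0$. Then the subset of $[0,1]^2$ where $\|F\|\le\gamma B$ has area at most $16\sqrt\gamma$.

*Proof.* We use the Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) in the following form. For a real polynomial $g$ of degree at most $d$ and a measurable $E\subseteq[0,1]$,
$$\max_{[0,1]}|g|\le(4/|E|)^d\sup_E|g|.$$

Let the maximum of $\|F\|$ be attained at $(u_0,v_0)$. By applying a norming functional at that point, we may assume that $F$ is scalar. Put $g(v)=F(u_0,v)$, an affine function with maximum modulus $B$.

For each $v$, Remez bounds the length of $\{u:|F(u,v)|\le\gamma B\}$ by $4\sqrt{\gamma B/|g(v)|}$. Applied to $g$, it bounds the length of $\{v:\sqrt{B/|g(v)|}>\lambda\}$ by $4/\lambda^2$. The area is therefore at most
$$4\sqrt\gamma\int_0^\infty\min\{1,4/\lambda^2\}\,d\lambda=16\sqrt\gamma.\qquad\square$$

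Put
$$Z=\max_{i=1,2,3}\ \frac{\max_\omega\|F_i(\omega)\|}{\|F_i(\pi)\|}\ \ge1,$$
with $0/0=1$. By Lemma 1 and the density bound, $\Pr(Z>\lambda)\le48\sigma^{-2}\lambda^{-1/2}$. So $W=\sigma^4Z/48^2$ has the tail required in Theorem 1.

From now on, fix $\pi$ with $Z<\infty$ and an admissible $P'$, and put $\varepsilon=Z\|P-P'\|_1$. A *constant* means a quantity bounded by an absolute power of $(\eta\kappa\sigma)^{-1}$. The number of values of $b$ is at most $1/\eta$, so it is a constant. It remains to bound $|\theta-\Phi(P')|$ by a constant times $\varepsilon$.

### A.2 Approximate identities

Put $a_t=P(t)$, and define the following functions of $z$:

$$p_{tb}=\frac{P(t,b,z)}{P(z)},\qquad q_b=\frac{Q(b,z)}{P(z)},\qquad r_t=\frac{R(t,z)}{P(z)} .$$

Let $p_t=\sum_bp_{tb}$, $q=\sum_bq_b$ and $r=r_0+r_1$. By (c), $r=S(z)/P(z)$. A bar denotes $\mathbb E_P[\,\cdot\mid c]$. Write

$$\mu_{tb}=\mathbb E_P[y\mid t,b,z],\quad\mu^Q_b=\mathbb E_Q[y\mid b,z],\quad\mu^R_t=\mathbb E_R[y\mid t,z],\quad\mu^S=\mathbb E_S[y\mid z].$$

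Undefined values are set to zero. By (a), all these functions are bounded by constants. Primed quantities refer to $P'$. On $P'$-null sets we choose versions with $p'_{tb},\bar p'_{tb}\ge\eta$.

For functions of $z$ bounded by constants, write $g\approx g'$ if $\mathbb E_P|g-g'|$ is at most a constant times $\varepsilon$. Using $P'$ in place of $P$ gives the same relation. The relation is preserved by sums, by products and by bars. We need two further rules.

*Comparison.* For any event $E$,
$$P(z)\,|P(E\mid z)-P'(E\mid z)|\le|P(E,z)-P'(E,z)|+|P(z)-P'(z)|.$$
So $P(E\mid z)\approx P'(E\mid z)$. The same holds given $c$, and unconditionally.

*Cancellation.* Suppose $G$ is at least one of $p_{tb}$, $\bar p_{tb}$ or $a_t$. If $Gg\approx0$, then $g\approx0$. In the first case this follows from
$$\eta|g|\le p'_{tb}|g|\le G|g|+|p_{tb}-p'_{tb}|\,|g|,$$
and the other cases are the same. By (b), the rule applies to $G=q_b$, $r_t$, $\bar r_t$ and $r$.

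Since $P'$ satisfies (2), the two rules give

$$\mu_{tb}\approx f_t,\qquad\bar p_t\approx a_t,\qquad p_{1b}\bar p_{0b}\approx p_{0b}\bar p_{1b}. \tag{5}$$

These relations hold even with $\|P-P'\|_1$ in place of $\varepsilon$.

Call $F_1/P(z)^2$, $F_2/P(c)$ and $F_3/(P(z)P(c))$ the *normalized entries*. Up to constants, $\|F_i\|$ is the sum of the $L^1(P)$ norms of its normalized entries. By (d), at $\omega=\pi$ they equal, up to a factor in $[1,2]$,

$$p_{tb^\circ}p_{tb}(\mu_{tb^\circ}-\mu_{tb}),\qquad\bar p_1a_0-a_1\bar p_0,\qquad p_{1b}\bar p_{0b}-\bar p_{1b}p_{0b}.$$

By (5), each $\|F_i(\pi)\|$ is at most a constant times $\|P-P'\|_1$. By the definition of $Z$, *every normalized entry is $\approx0$ at every $\omega$*.

### A.3 Proof of Theorem 1

We evaluate the polynomials at four points, using (d) to express the entries in terms of $P$, $Q$, $R$ and $S$. Put $f=a_0f_0+a_1f_1$.

**Step 1: intervening on $b$.** At $\omega=(\pi_1,1)$, with $b=b^*$, the three polynomials give

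$$p_{tb^\circ}r_t(\mu_{tb^\circ}-\mu^R_t)\approx0,\qquad\bar r_1a_0\approx\bar r_0a_1,\qquad r_1\bar r_0\approx r_0\bar r_1 .$$

The first relation, cancellation and (5) give $\mu^R_t\approx f_t$. The other two give

$$\bar r_0(r_1a_0-r_0a_1)=a_0(r_1\bar r_0-r_0\bar r_1)+r_0(\bar r_1a_0-\bar r_0a_1)\approx0 .$$

Cancelling $\bar r_0$ gives $r_t\approx a_tr$. By (c), $r\mu^S=r_0\mu^R_0+r_1\mu^R_1\approx rf$. Hence $\mu^S\approx f$.

**Step 2: the outcome under $do(t=1)$.** The polynomial $F_1$ at $(1,1)$ gives $q_{b^\circ}r(\mu^Q_{b^\circ}-\mu^S)\approx0$. At $(1,\pi_2)$ it gives $q_{b^\circ}q_b(\mu^Q_{b^\circ}-\mu^Q_b)\approx0$. By cancellation and Step 1,

$$\mu^Q_b\approx f\quad\text{for every }b. \tag{6}$$

**Step 3: the candidate under $do(t=1)$.** At $(1,\pi_2)$, the polynomial $F_2$ gives $\bar qa_0\approx\bar p_0\approx a_0$, so $\bar q\approx1$. At the same point, $F_3$ gives $q_b\bar p_{0b}\approx p_{0b}\bar q_b$. With (5), this yields

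$$\bar p_{0b}(q_b\bar p_{1b}-p_{1b}\bar q_b)=\bar p_{1b}(q_b\bar p_{0b}-p_{0b}\bar q_b)-\bar q_b(p_{1b}\bar p_{0b}-p_{0b}\bar p_{1b})\approx0 .$$

Cancel $\bar p_{0b}$ and put $\ell_b=\bar q_b/\bar p'_{1b}$. This is a function of $c$ alone, it is bounded by a constant, and

$$q_b\approx\ell_b\,p_{1b}. \tag{7}$$

**Step 4: using the confounding.** At $\omega=((1+\pi_1)/2,\pi_2)$ we have $P_\omega=(P+Q)/2$. By (5) and (6), the entries of $F_1$ with $t=1$ give

$$(p_{1b^\circ}f_1+q_{b^\circ}f)(p_{1b}+q_b)-(p_{1b^\circ}+q_{b^\circ})(p_{1b}f_1+q_bf)\approx0 .$$

The left side equals $(f_1-f)(p_{1b^\circ}q_b-p_{1b}q_{b^\circ})$, and $f_1-f=a_0(f_1-f_0)$. Substitute (7) and cancel $a_0$, $p_{1b^\circ}$ and $p_{1b}$. We obtain $(f_1-f_0)(\ell_b-\ell_{b^\circ})\approx0$.

Since $\ell_b-\ell_{b^\circ}$ depends only on $c$, condition (3) gives

$$\kappa\,\mathbb E_{P'}|\ell_b-\ell_{b^\circ}|\le\mathbb E_{P'}\big[|f_1-f_0|\,|\ell_b-\ell_{b^\circ}|\big].$$

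So $\ell_b\approx\ell_{b^\circ}$. Summing (7) over $b$ and taking bars gives $1\approx\bar q\approx\ell_{b^\circ}\bar p_1\approx\ell_{b^\circ}a_1$. Therefore $a_1q_b\approx p_{1b}$.

**Step 5: conclusion.** By (6), Step 4 and comparison,

$$a_1\theta=\mathbb E_P\sum_ba_1q_b\mu^Q_b\approx\mathbb E_P[p_1f]\approx\mathbb E_{P'}\big[p_1'(a_0'f_0+a_1'f_1)\big]=a_1'\Phi(P')\approx a_1\Phi(P').$$

Cancelling $a_1$ gives $\theta\approx\Phi(P')$. We used a fixed number of operations, each costing an explicit constant, so the exponent $A$ is absolute and computable. $\square$

## B Honest inference after search

We prove Theorem 2. Put $\epsilon_n=\sqrt{K/n}$ and $L=8(N/\alpha)^2$. Fix a candidate $j$ with true distribution $P_j$, and let $W$ be given by Theorem 1. Put $\zeta=\|\hat P_j-P_j\|_1$ and $\hat d=\|\hat P_j-P'_j\|_1$. By Cauchy–Schwarz, $\mathbb E[\zeta\mid\pi]\le\epsilon_n$.

Theorem 1 holds for all admissible distributions at once, so it applies to the data-dependent $P_j'$:

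$$|\theta-\Phi(P'_j)|\le CW(\hat d+\zeta)\le CW(\hat d+\epsilon_n)(1+\zeta/\epsilon_n).$$

Thus interval $j$ misses $\theta$ only if $W(1+\zeta/\epsilon_n)>L$. Given $\pi$, Markov's inequality bounds the probability of this event by $\min\{1,2W/L\}$. Moreover,

$$\mathbb E\min\{1,2W/L\}=\int_0^1\Pr(W>Lv/2)\,dv\le2\sqrt{2/L}=\alpha/N .$$

So all $N$ intervals cover $\theta$ with probability at least $1-\alpha$.

For the candidate that attains $d$, we have $\hat d\le d+\zeta$. Its interval therefore has expected length at most $2CL(d+2\epsilon_n)$, and the output is no longer than that interval. $\square$

## C The price of search

We prove Theorem 3. Put

$$h=\frac{10\alpha}3\le\frac16,\qquad\Delta=\frac1{16}\min\Big\{1,\frac{(N/\alpha)^2}{\sqrt n}\Big\}.$$

### C.1 The covariates

Denote the covariates by $x_{g,i}$, with $1\le g\le s$ and $0\le i<M$. For $j=(i_1,\dots,i_s)$, put

$$c_j=(x_{1,i_1},\dots,x_{s,i_s}),\qquad\xi_j=\frac13+h\sum_gi_gM^{-g}.$$

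The $\xi_j$ form a grid of spacing $h/N$ in $[1/3,1/3+h)$. Let $\chi(c_j)$ be $3^{-s}$ times the product of the entries of $c_j$.

**Lemma 2.** There are signs $x_{g,i}$ and mean-zero variables $V_0,V_1,V_2\in[-1,1]$ such that each $c_j$ is uniform and $\mathbb E[V_k\mid c_j]=\xi_j^k\,\chi(c_j)$ for $k=0,1,2$.

*Proof.* Take independent fair signs $v_{g,k}$, $k=0,1,2$. Given these, let the $x_{g,i}$ be independent signs with means $\frac13\sum_k(i/M)^kv_{g,k}$, where $0^0=1$. Then $x_{g,i}$ is fair, and $\mathbb E[v_{g,k}\mid x_{g,i}]=(i/M)^kx_{g,i}/3$.

Expand $(1/3+h\sum_gM^{1-g}d_g)^k$ as a polynomial in $d_1,\dots,d_s$. Define $V_k$ by replacing each monomial $\prod_{g=1}^sd_g^{k_g}$ with $\prod_{g=1}^sv_{g,k_g}$. The coefficients are nonnegative and sum to at most one, so $|V_k|\le1$. The groups are independent, so $\mathbb E V_k=0$, and $\mathbb E[V_k\mid c_j]$ is $\chi(c_j)$ times the polynomial evaluated at $d_g=i_g/M$. $\square$

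For $b\in\{-1,0,1\}$ and $\psi\in[0,1]$, define

$$D_\psi(b,V)=(1-\psi)V_0+\frac{b\Delta}{1+b\Delta\psi}\big(\psi^2V_0-2\psi V_1+V_2\big).$$

The product $(1+b\Delta\psi)D_\psi$ is *affine in $\psi$*, because its two quadratic terms cancel.

For $\psi\in[1/3,1/3+h)$, let $\xi_j$ be the largest grid point not exceeding $\psi$. Put

$$\tilde D_\psi=D_\psi-\frac{b\Delta(\psi-\xi_j)^2}{1+b\Delta\psi}V_0 .$$

By Lemma 2, for each fixed $b$,

$$\mathbb E[\tilde D_\psi(b,V)\mid c_j]=(1-\psi)\chi(c_j),\qquad|\tilde D_\psi-D_\psi|\le\frac{16}{15}\cdot\frac{\Delta h^2}{N^2}. \tag{8}$$

### C.2 Two families of base models

The two families share the following parts.

- A hidden fair bit $u$ determines the treatment, $t=u$.
- With probability $1/3$ we have $b=0$, and otherwise $b=e_t$. Here $e_0$ and $e_1$ are hidden signs, and $e_0$ has mean $-1/2$ and is independent of the other hidden variables.
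- The sign $m$ has mean $b/2$ given $b$.
- The pair $(V,x)$ is as in Lemma 2 and independent of the above, with $V$ hidden.

Take $b^*=0$ and put $\gamma=\frac23(1-\pi_2)\ge\frac13$. After the trembles, $\gamma$ is the probability that $b\neq0$.

For $\ell\in[0,1/16]$, define an observed distribution $\mathcal L(\psi,\ell)$ as follows. The treatment equals $1$ with probability $(1+\pi_1)/2$. Given $t$, the variable $b$ is $0$ with probability $1-\gamma$. Otherwise it is a sign with mean $-1/2$ if $t=0$, and with mean $\Delta\psi$ if $t=1$. The variables $m,V,x$ are as above, and

$$\Pr(y=1\mid t,b,m,V,x)=\tfrac12+\tfrac m8+t\,\ell\,D_\psi(b,V).$$

Define $\tilde{\mathcal L}(\psi,\ell)$ in the same way with $\tilde D_\psi$. Since $\Delta\le1/16$, these outcome probabilities and those below lie in $[1/4,3/4]$.

**The biased model $\mathcal A(\psi,\ell)$.** Let $e_1$ have mean $\Delta\psi$ if $u=1$ and mean $\Delta$ if $u=0$. Put $T=(e_1-\Delta)/(b-\Delta)$ for $b=\pm1$, and $T=0$ for $b=0$. Given its parents, let $y=1$ with probability

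$$\tfrac12+\tfrac m8+\ell\big[uD_\psi(b,V)+(1-u)\,T\,D_1(b,V)\big].$$

The only child of $t$ is $b$. We now compute the observed distribution after the trembles.

If $t=0$, then $u=0$ and $e_1$ is independent of $(b,m,V,x)$, so $T$ has conditional mean zero.

If $t=1$, then $u=1$ with probability $1/(1+\pi_1)$. In this stratum $T=1$ whenever $b\ne0$, while $D_1(0,V)=0$. So the stratum is a mixture of the $t=1$ strata of $\mathcal L(\psi,\ell)$ and $\mathcal L(1,\ell)$. These strata are affine in the first parameter, because $1+b\Delta\psi$ and $(1+b\Delta\psi)D_\psi$ are. The observed distribution and the effect are therefore

$$\mathcal L\Big(\frac{\psi+\pi_1}{1+\pi_1},\ \ell\Big),\qquad\theta_{\mathcal A}=\frac12+\frac{\gamma\Delta(1+\psi)}{32}. \tag{9}$$

For the effect, we used that $V$ has mean zero and is independent of $(u,e_1,b)$.

**The valid model $\mathcal B(\psi,\ell)$.** Let $e_1$ have mean $\Delta\psi$ and be independent of $u$. Let $y=1$ with probability $\frac12+\frac m8+u\,\ell\,\tilde D_\psi(b,V)$. Given $t$, the bit $u$ is independent of $(b,m,V,x)$. So the observed distribution and the effect are

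$$\tilde{\mathcal L}\Big(\psi,\ \frac{\ell}{1+\pi_1}\Big),\qquad\theta_{\mathcal B}=\frac12+\frac{\gamma\Delta\psi}{16}. \tag{10}$$

By (8), $\Pr(y=1\mid u,b,m,c_j)$ does not depend on $b$. We can therefore sum out $V$ and represent $\mathcal B$ on a graph $\mathcal G_j$ with edges

$$u\to t\to b\to m\to y,\qquad u\to y,\qquad c_j\to y .$$

In $\mathcal G_j$ the remaining covariates come last, and each has $u,b,m,c_j,y$ and the earlier remaining covariates as parents. This representation does not change the law of $(m,x,y)$ given $(u,b)$, so (10) still holds. The candidate $(c_j,m)$ satisfies (2) as d-separations in $\mathcal G_j$.

This candidate has overlap at least $\frac14\cdot\frac1{12}\cdot\frac14>\frac1{200}$. If $\ell\ge1/32$, it also has

$$|f_1-f_0|=\frac{\ell(1-\psi)3^{-s}}{1+\pi_1}\ge\frac{3^{-s}}{96}.$$

### C.3 Proof of Theorem 3

Draw the parameters of $\mathcal A$ uniformly from $[0,\frac12]\times[0,\frac1{16}]$. Draw those of $\mathcal B$ uniformly from $[\frac13,\frac13+h)\times[\frac1{32},\frac1{16}]$. Both draws are independent of $\pi$. Call the arguments of $\mathcal L$ in (9) and of $\tilde{\mathcal L}$ in (10) the *observed parameters*, and denote them by $(\hat\psi,\hat\ell)$.

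Given $\pi$, the observed parameters of $\mathcal A$ have density $32(1+\pi_1)$ on a set containing $[\frac13,\frac12]\times[0,\frac1{16}]$. Those of $\mathcal B$ have density $32(1+\pi_1)/h$ on a subset of that rectangle. The two laws of $(\pi,\hat\psi,\hat\ell)$ therefore satisfy

$$\Lambda_{\mathcal A}\ge h\,\Lambda_{\mathcal B}. \tag{11}$$

Regard both effects as functions of $(\pi,\hat\psi)$. On the support of $\Lambda_{\mathcal B}$, (9) and (10) give

$$\theta_{\mathcal A}-\theta_{\mathcal B}=\frac{\gamma\Delta(1-\pi_1)(1-\hat\psi)}{32}\ge\frac\Delta{384}.$$

Draw the parameters from $\Lambda_{\mathcal B}$ and the data from $\mathcal L(\hat\psi,\hat\ell)$. By honesty for the models $\mathcal A$ and by (11),
$$\Pr(\theta_{\mathcal A}\notin I)\le\alpha/h=0.3.$$

By (8), the outcome probabilities of $\mathcal L(\hat\psi,\hat\ell)$ and $\tilde{\mathcal L}(\hat\psi,\hat\ell)$ differ by at most $\epsilon=\Delta h^2/(15N^2)$. Their Kullback–Leibler divergence is then at most $\frac{16}3\epsilon^2$, even if $V$ is observed. By Pinsker's inequality, the total variation distance between $n$ samples is at most $\epsilon\sqrt{8n/3}<0.1$.

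So when the data come from the random model $\mathcal B$, the interval misses $\theta_{\mathcal A}$ with probability at most $0.4$. By honesty, it misses $\theta_{\mathcal B}$ with probability at most $0.05$. Its length is thus at least $\Delta/384$ with probability at least $0.55$. Some fixed $\mathcal B(\psi,\ell)$ has the same property. Since $16\cdot384<10^4$, claims 2 and 3 hold for this model.

It remains to make the model faithful. For a discrete Bayesian network on a fixed graph, the unfaithful probability tables form a Lebesgue null set (Meek, 1995). For fixed $\pi$, trembling is an injective affine map on the tables of $\mathcal G_j$. By Fubini's theorem, almost every choice of base tables is therefore faithful for almost every $\pi$. Choose such tables close enough to those of $\mathcal B(\psi,\ell)$. The d-separations are unchanged. The bounds in claims 2 and 3 have slack, so they persist by continuity. $\square$

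## D An exponential threshold

We first verify the properties of the ensemble stated in Section 4, and then prove Theorem 4.

### D.1 The structural models

If $H=1$, the equation for $y$ in (4) can be rewritten as

$$y=\sum_{i\in J}w_ix_i+gc+ke_t+\sum_{i\notin J}w_ie_i+e_y .$$

The hidden confounders are $e_t$ and the $e_i$ with $i\notin J$.

If $H=0$, add the independent hidden variables $u_1=ae_c+e_b$ and $u_2=e_c-ae_b$. Then (4) becomes

$$b=\lambda t+u_1,\qquad c=\frac{au_1+u_2}{1+a^2},$$
$$y=\sum_{i\in J}w_ix_i+\frac{gu_2}{1+a^2}+(k-\delta\lambda)e_t+\sum_{i\notin J}w_ie_i+e_y .$$

In both cases the graph is the stated one and $\tau=\lambda s_J$.

Each path from $b$ to $y$ passes through exactly one of $t,c,x_1,\dots,x_p$. The proposed conditioning set contains the non-colliders among these and none of the colliders. This gives the first d-separation in (2). Every path through $y$ has a collider at $y$. The remaining paths are $c\to b\leftarrow t$ and $x_i\leftarrow b\leftarrow t$, and they are blocked as the other two d-separations require.

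As the coefficients range over the reals, these equations give every nondegenerate linear Gaussian model on the graph, up to rescaling the variables. Faithful models of this kind exist (Spirtes et al., 2000). So the partial covariance of each d-connected pair is a nonzero rational function of the coefficients, and faithfulness holds almost surely.

### D.2 Proof of Theorem 4

**Part 1.** The coefficient of $t$ in the regression of $b$ on $t$ is $\lambda$. The coefficient of $b$ in the regression of $y$ on $(t,b)$, together with $c$ if $H=1$, is $s_J$. These regressions have at most three regressors, with uniformly well-conditioned covariance. The residual variances and $s_J$ are $O_P(1)$, uniformly in $p$. The product of the two least-squares estimates therefore has error $O_P(n^{-1/2})$.

**Part 2.** Reveal all coefficients $\lambda,a,g,k,\rho,w$ to the estimator. The data then depend on $(H,J)$ only through $\beta$, and $\tau=\lambda(\beta+(1-H)\delta)$ with $\delta\in[2/5,1]$.

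Put $\epsilon=(2^{-p}n^{-1/2})^{1/2}$. Then $\sqrt n\,\epsilon\to0$ and $2^{-p}/\epsilon\to0$. Replace $\beta$ by $\tilde\beta=\beta+\epsilon G$, where $G$ is an independent standard normal. The variance of $b$ is at most $9$, so the divergence between the two $n$-sample laws is at most $9n\epsilon^2G^2/2$. The replacement thus changes the law of the data by $o(1)$ in total variation, and it changes the target by $o_P(1)$.

Next we show that $\tilde\beta$ is nearly Gaussian given the coefficients and $H$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Condition on $\rho$, and put $v=\frac1p\sum_i\rho_i^2\in[1,4]$ and $\bar s=\frac12\sum_i\rho_iw_i$. Let $\phi_w$ be the density of $s_J-\bar s+\epsilon G$ given $w$.

For each fixed $J$, the variable $s_J-\bar s$ is $\mathcal N(0,v)$. Hence $\mathbb E_w\phi_w=\varphi_{v+\epsilon^2}$. Let $J'$ be an independent copy of $J$. Given $J$ and $J'$, the difference $s_J-s_{J'}$ is centered Gaussian with variance

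$$U=\frac4p\sum_{i\in J\triangle J'}\rho_i^2 .$$

The integral $\int\phi_w^2$ is the density at zero of the difference of two independent draws from $\phi_w$. Therefore

$$\mathbb E_w\|\phi_w-\varphi_{v+\epsilon^2}\|_2^2=\mathbb E\,\varphi_{U+2\epsilon^2}(0)-\varphi_{2v+2\epsilon^2}(0). \tag{12}$$

We split the expectation on the right into three parts.

- The event $J=J'$ contributes $O(2^{-p}/\epsilon)=o(1)$.
- If $J\ne J'$, then $U\ge4/p$. By Hoeffding's inequality, $|U-2v|>p^{-1/4}$ has probability at most $2e^{-\sqrt p/128}$. This event contributes $O(\sqrt p\,e^{-\sqrt p/128})=o(1)$.
- On the remaining event, $\varphi_{U+2\epsilon^2}(0)=\varphi_{2v+2\epsilon^2}(0)+o(1)$.

So (12) tends to zero, uniformly in $\rho$. For any two densities and any $B>0$,

$$\tfrac12\|\phi-\varphi\|_1=\int(\varphi-\phi)_+\le\sqrt{2B}\,\|\phi-\varphi\|_2+\int_{|x|>B}\varphi .$$

Hence the expected total variation distance also tends to zero. At a further cost of $o(1)$, we may thus assume that, given the coefficients and $H$,

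$$\tilde\beta\sim\mathcal N\big(\bar s-(1-H)\delta,\ v+\epsilon^2\big).$$

Now reveal $\tilde\beta$ as well. The data then carry no further information about $H$. The two possible targets differ by $\lambda\delta\ge2/5$, so an estimate with error below $1/5$ determines $H$. The two Gaussian laws have means at most $1$ apart and variance at least $1$. Every test of $H$ therefore errs with probability at least $\Pr(G>1/2)>0.308$. Undoing the $o(1)$ changes gives
$$\Pr(|\hat\tau-\tau|>1/6)\ge0.308-o(1).$$

**Part 3.** In the regression of $y$ on all other observed variables, $x_i$ has coefficient $w_i$, $c$ has coefficient $g$, and $b$ has coefficient $\beta-\sum_i\rho_iw_i$. The residual variance of $b$ given the other regressors is at least $1/(1+4p)$. Those of the other regressors are bounded below by a constant. Least squares, applied also to the equations for $b$ and the $x_i$, therefore estimates $\lambda$, $\beta$, $\delta$ and all the sums $s_{J'}$ simultaneously with error $O_P(p/\sqrt n)$.

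Choose $(H',J')$ to minimize the estimate of the discrepancy

$$|\beta+(1-H')\delta-s_{J'}| .$$

The discrepancy is zero at $(H,J)$ and at least $2/5$ at $(1-H,J)$. If $J'\ne J$, then $s_J-s_{J'}$ is conditionally Gaussian with variance at least $4/p$, and it is independent of $\delta$. By a union bound, some such pair has discrepancy at most $x$ with probability $O(2^p\sqrt p\,x)$.

Since $n/(p^34^p)\to\infty$, we can choose $x$ with $p/\sqrt n\ll x\ll2^{-p}p^{-1/2}$. The search then selects the true pair with probability tending to one, and the plug-in estimate of $\lambda s_J$ is consistent. $\square$
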